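# Optimal Selling Mechanisms for Many Goods Under Mean–Covariance Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller offers $d$ goods to one buyer with additive, non-negative valuations. She knows their positive means and a positive definite upper bound on their covariance matrix, and she maximizes worst-case expected revenue. We characterize the solution for every $d$ and all such data. The maxmin revenue is the least total descent of a revenue curve with admissible moments. It is attained by a menu consisting of a single curve of lotteries. This curve has finitely many arcs, each of the logarithmic–quadratic form that Carrasco et al. (2018) found for one good. One semidefinite program yields a menu within a factor $1-\varepsilon$ of the optimum, in time polynomial in the input length and $1/\varepsilon$. Its size depends only on $\varepsilon$ and the coefficient of variation of the grand bundle. For two goods with coefficients of variation at most $1/2$ and covariance below an explicit positive threshold, it is optimal to tie a share of one good to the other and sell the remainder separately.

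*JEL Code*: C72, D42, D82.
*Keywords*: Multidimensional screening, Robustness, Bundling, Moment conditions, Covariance.

# 1 Introduction and related literature

Robust mechanism design asks how to sell when one cannot write down a prior. Carrasco et al. (2018) answer this question for a seller of one good who knows a few moments of the buyer's valuation. Their motivation is that moments are easier to estimate than distributions.

That motivation is strongest when there are many goods. A joint distribution of fifty valuations is out of reach of most data sets, while means and covariances are not. Correlation has also been central to the theory of bundling since Adams and Yellen (1976) and Schmalensee (1984). Yet, to our knowledge, the optimal mechanism for a seller with general mean and covariance information has not been found, even for two goods.

The one-good argument rests on the fact that incentive compatibility amounts to monotonicity. With several goods there is no such reduction. The Bayesian problem is computationally hard (Daskalakis et al. (2014)), and menus of bounded size may earn an arbitrarily small fraction of its value (Hart and Nisan (2019)).

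We study one additive buyer with non-negative valuations. The seller knows their positive means and a positive definite upper bound on their covariance matrix. No symmetry or sign pattern is imposed on that matrix, and all mechanisms are allowed.

Our main result, Proposition 3, is that an optimal mechanism is a *ladder*: one continuous curve of lotteries with non-decreasing prices, on which the buyer chooses where to stop. The curve has finitely many arcs. On each arc, for a parameter $z$, the allocation is a combination of $1$, $\ln z$ and $z$, and the price is quadratic in $z$. These are the formulas of the one-good solution, now with vector coefficients.

The ladder is read off from the worst-case distribution, which solves a convex problem over functions of one variable (Proposition 1). Discretizing that problem gives a fully polynomial approximation scheme (Proposition 2). We do not bound the number of arcs, and in general their coefficients are not in closed form.

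Several cases are explicit. For two goods with coefficients of variation at most $1/2$ and covariance below a positive threshold, the seller ties a share of one good to the other and sells the rest separately (Proposition 4). For any number of goods, information about correlation has strictly positive value except at one correlation matrix. Pure bundling is optimal on an open set of data (Proposition 5).

### Related literature

Carroll (2017) shows that separate sales are optimal when the marginals are known and their dependence is not. The closest model to ours is that of Che and Zhong (2025). Their seller knows the means and the dispersion of each bundle in a given partition of the goods. She optimally sells these bundles separately, against a worst case driven by one Pareto variable. A covariance bound restricts all overlapping bundles at once, so no partition is given and the form of the mechanism must be derived.

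Giannakopoulos et al. (2019) study approximation ratios under marginal means and variances. Van Eck et al. (2026) study finite menus for one good. Covariance bounds of our kind are standard in robust optimization (Delage and Ye (2010)).

Our method owes most to work on robustness to the buyer's information. Roesler and Szentes (2017) and Du (2018) treat one good, and Deb and Roesler (2024) obtain pure bundling for exchangeable priors. Brooks and Du (2024) bound guarantees by two linear programs that order messages linearly and keep only adjacent incentive constraints. For multi-good auctions with finitely many value profiles, their bounds meet in the limit.

Our Lemmas 1 and 2 are single-buyer versions of those two bounds, and Propositions 1 and 6 are moment-constrained counterparts of that duality. We claim no novelty for this idea; paths of types also appear in Haghpanah and Hartline (2021). The programs of Brooks and Du range over value profiles, whose number typically grows exponentially in $d$, and in general they give approximately optimal mechanisms. The contributions here are the exact optimum and its finite structure, computation in time polynomial in $d$, and the explicit solutions. The finiteness proof uses a monotonicity formula in the spirit of Weiss (1999) and an error bound in the spirit of Hoffman (1952).

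# 2 Basic definitions

The buyer has valuations $\theta\in\mathbb R^d_+$. A lottery is a vector $x\in K=[0,1]^d$, and buying it at price $p$ gives him $\theta\cdot x-p$. Write
$$h(u)=\max_{x\in K}x\cdot u=\sum_i u_i^+ .$$

A *mechanism* is a Borel map $(q,t):\mathbb R^d_+\to K\times\mathbb R$ with
$$\theta\cdot q(\theta)-t(\theta)\ge\max\{0,\ \theta\cdot q(\theta')-t(\theta')\}\quad\text{for all }\theta,\theta'.$$
In particular $t\ge t(0)$. A *menu* is a compact set of pairs $(x,p)$ containing $(0,0)$. Any Borel selection of the buyer's best choices from a menu is a mechanism.

Given a vector $\mu$ and a symmetric matrix $\Sigma$, put $M=\Sigma+\mu\mu^\top$ and
$$\mathcal F=\Big\{F\in\Delta(\mathbb R^d_+)\ \Big|\ \int\theta\,dF=\mu,\quad\int\theta\theta^\top dF\preceq M\Big\},$$
where $\preceq$ is the positive semidefinite order. As in Carrasco et al. (2018), the highest moment is bounded rather than fixed. For $d=1$ this is their two-moment model.

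**Assumption 1.** Every $\mu_i$ is positive and $\Sigma$ is positive definite.

We maintain this assumption except in subsection 5.1. The *guarantee* of a mechanism is $\inf_{F\in\mathcal F}\int t\,dF$, and the seller's problem is
$$R^*=\sup_{(q,t)}\ \inf_{F\in\mathcal F}\int t\,dF .$$

For a concave quadratic $Q(\theta)=\lambda+b\cdot\theta-\frac12\theta^\top A\theta$, with $A\succeq0$, define
$$\langle Q\rangle=\lambda+b\cdot\mu-\tfrac12\operatorname{tr}(AM).$$
Then $\int Q\,dF\ge\langle Q\rangle$ on $\mathcal F$. A mechanism with $t\ge Q$ therefore guarantees $\langle Q\rangle$.

We recall the one-good solution of Carrasco et al. (2018, Proposition 4). For $w\cdot\mu>0$, define $T=T(w)>0$ and $\rho=\rho(w)$ by
$$\rho(1+T)=w\cdot\mu,\qquad\rho^2(2e^T-1)=w^\top Mw. \tag{1}$$
Thus $T$ is an increasing function of the coefficient of variation $\sqrt{w^\top\Sigma w}/(w\cdot\mu)$, and it grows logarithmically. Let $\beta(T)=Te^T-e^T+1$.

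Offer a lottery $w\in K$ at the random price $\rho z$, where $z$ has density $(e^T/z-1)/\beta(T)$ on $[1,e^T]$. A buyer with $w\cdot\theta=\rho z$ then pays, in expectation, at least $\rho[e^T(z-1)-(z^2-1)/2]/\beta(T)$. By (1), this guarantees $\rho(w)$. We call this *selling $w$ at its random price*.

# 3 The value of the game

Let $S$ be exponentially distributed with mean one, and think of it as the buyer's rank. A *profile* is a Borel map $v:[0,\infty)\to\mathbb R^d_+$. We write $F_v$ for the law of $v(S)$, and $E$ for expectation over $S$.

A mass $e^{-s}$ of buyers has rank at least $s$. Following Bulow and Roberts (1989), we call
$$y(s)=e^{-s}v(s),\qquad y(\infty)=0,$$
the *revenue curve*. Its *total descent* is
$$D(v)=\sup\Big\{\sum_{j=1}^n h\big(y(s_j)-y(s_{j+1})\big)\ \Big|\ 0\le s_1<\dots<s_n<s_{n+1}=\infty\Big\}.$$
This is the sum over goods of the downward variation of $y_i$. The functional $D$ is subadditive and positively homogeneous.

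**Lemma 1.** *For every profile $v$ and every mechanism, $\int t\,dF_v\le D(v)$.*

Proofs of the results in the text are in Appendix B. For a typical multidimensional distribution this bound is useless, whichever profile represents it. At the worst case it is exact.

**Proposition 1.** *The maxmin revenue is*
$$R^*=\min\{D(v)\mid Ev=\mu,\ Evv^\top\preceq M\}. \tag{2}$$

For example, let $Z_T(s)=e^{\min\{s,T\}}$, so that $EZ_T=1+T$ and $EZ_T^2=2e^T-1$. With one good the minimizer is $\rho Z_T$. Its revenue curve stays at $\rho$ and then falls to zero.

The matching lower bound comes from finite menus. Fix $\delta\in(0,1)$ and $n\ge1$, and define the probabilities
$$\pi_j=(1-\delta)\delta^{j-1}\quad(j\le n),\qquad\pi_{n+1}=\delta^n .$$
Given lotteries $x_1,\dots,x_n$, put $x_0=0$, $g_j=(x_j-x_{j-1})/(1-\delta)$ and $g_{n+1}=0$.

**Lemma 2.** *Suppose a function $Q$ and numbers $L_1,\dots,L_{n+1}$ satisfy*
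$$Q(\theta)\le L_j+g_j\cdot\theta\quad\text{for all }j\text{ and all }\theta\ge0,\qquad\sum_j\pi_jL_j\le0. \tag{3}$$
*Then $x_1,\dots,x_n$ can be priced so that every type $\theta$ pays at least $\delta Q(\theta)$, however he breaks ties.*

The prices make a buyer who is paying less than $\delta Q(\theta)$ strictly prefer the next lottery. So the seller need not determine which lottery each type buys. She can simply solve
$$\max\ \langle Q\rangle\quad\text{over concave quadratics }Q,\ \text{lotteries }x_j\text{ and numbers }L_j\text{ satisfying (3)}. \tag{$\mathcal P$}$$

**Proposition 2.** *Let $0<\varepsilon<1/2$, $\delta=1-\varepsilon$ and*
$$n\ge\varepsilon^{-1}\big(T(\mathbf 1)+\ln(2/\varepsilon^2)\big).$$
*Then $(\mathcal P)$ is a semidefinite program, and its solution gives a menu of $n$ lotteries that guarantees $(1-\varepsilon)^2R^*$. For rational $\mu,\Sigma,\varepsilon$, a menu of $n$ lotteries guaranteeing $(1-2\varepsilon)R^*$ can be computed in time polynomial in $n$ and the input length.*

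The number of goods does not enter the bound on $n$.

# 4 Characterization of optimal mechanisms

We now state the main result.

**Proposition 3.** *There exist a minimizer $v$ of (2), a concave quadratic $Q$ with $\langle Q\rangle=R^*$, and a number $\bar s<\infty$ with the following properties. Define*
$$g(s)=\nabla Q(v(s)),\qquad x_i(s)=\max_{0\le r\le s}\int_r^s g_i,\qquad p(s)=Q(v(s)). \tag{4}$$

**(i)** *The curve $(x(s),p(s))$, $0\le s\le\bar s$, is continuous, starts at $(0,0)$, has $x(s)\in K$, and has non-decreasing prices. Facing this menu, every type $\theta$ pays at least $Q(\theta)$, however he breaks ties. The menu is optimal and forms a saddle point with $F_v$.*

**(ii)** *The interval $[0,\bar s]$ splits into finitely many intervals. On each of them, with $z=e^s$,*
$$x=\alpha_0+\alpha_1\ln z+\alpha_2z,\qquad p=\lambda_0+\lambda_1z+\lambda_2z^2$$
*for constant vectors $\alpha_k$ and scalars $\lambda_k$.*

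**(iii)** *On any open interval where $0<x_i<1$, the valuation $v_i(s)$ is a constant multiple of $e^s$.*

**(iv)** *If $Q$ is strictly concave, then $F_v$ is supported on a polygonal line with finitely many segments, and its covariance matrix equals $\Sigma$.*

The guarantee in (i) follows from the inequality
$$\frac d{ds}\big[\theta\cdot x(s)-p(s)\big]\ge Q(\theta)-p(s). \tag{5}$$
Every type, including those outside the support of $F_v$, gains by climbing until the price reaches $Q(\theta)$. The top price is the maximum of $Q$. With one good, this produces the non-negative monotonic hull of $Q$ found by Carrasco et al. (2018).

Part (iii) says that a good is rationed only where Nature keeps its revenue curve flat. The main difficulty is in showing that the ladder ends and that (ii) holds. Goods interact through $Q$, so one must rule out that they enter and leave rationing infinitely often.

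## 4.1 Two goods

Write $\mathbf e_i$ for the unit vectors, $T_i=T(\mathbf e_i)$ and $r_i=\rho(\mathbf e_i)$. Let $\bar\Sigma$ be the covariance matrix of the profile $(r_iZ_{T_i})_i$, which couples the one-good worst cases comonotonically. It has positive entries and the same diagonal as $\Sigma$.

**Proposition 4.** *Let $d=2$. Suppose that $\Sigma_{ii}\le\mu_i^2/4$ for both goods and that $\Sigma_{12}\le\bar\Sigma_{12}$. Label the goods so that $(\Sigma\mathbf 1)_2/\mu_2\ge(\Sigma\mathbf 1)_1/\mu_1$. Then there is a largest $\gamma\in[0,1]$ with*
$$\partial_2\rho(1,\gamma)\ge r_2 .$$
*It is optimal to sell the lotteries $(1,\gamma)$ and $(0,1-\gamma)$ separately, each at its random price, and*
$$R^*=\rho(1,\gamma)+(1-\gamma)r_2 .$$

The covariance condition holds whenever $\Sigma_{12}\le0$. The seller adds good 2 to the bundle until its marginal contribution there equals what it earns alone. If $\gamma=1$ the second lottery is void and we have pure bundling.

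For instance, take means $(1,1)$, standard deviations $(0.1,0.5)$ and zero covariance. Numerically, $\gamma\approx0.17$ and $R^*\approx1.17$, whereas $r_1+r_2\approx1.14$ and $\rho(\mathbf 1)\approx1.11$.

## 4.2 Beyond two goods

A seller who knows only the means and variances can guarantee $\sum_ir_i$ and no more (Che and Zhong (2025)). The next result shows what covariances add.

**Proposition 5.** *Let $d$ be arbitrary.*

**(i)** *$R^*\ge\sum_ir_i$, with equality if and only if $\Sigma=\bar\Sigma$.*

**(ii)** *Selling the grand bundle at its random price is optimal on an open set of pairs $(\mu,\Sigma)$. This set contains every pair for which $\Sigma\mathbf 1$ is proportional to $\mu$.*

For fixed $\mu$, the value (2) is convex in $\Sigma$. Consider two goods with different coefficients of variation. By (i), revenue falls with their covariance up to $\bar\Sigma_{12}$ and rises thereafter. Part (ii) shows that pure bundling remains exactly optimal under small departures from symmetry.

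# 5 Discussion

## 5.1 Other allocations and other convex moments

The value formula does not need additive demand or quadratic moments. Let $K\subset\mathbb R^d_+$ be any compact convex set containing $0$, and define $h(u)=\max_{x\in K}x\cdot u$ and $D$ accordingly. Unit demand is one example. Let $\Psi$ be a family of continuous convex functions on $\mathbb R^d_+$ that contains $|\theta|^2-k$ for some $k$.

**Proposition 6.** *Suppose that $\mathcal F=\{F\mid\int\psi\,dF\le0\text{ for all }\psi\in\Psi\}$ is non-empty. Then*
$$R^*=\inf\{D(v)\mid F_v\in\mathcal F\}.$$
*Any guarantee below $\delta(R^*-B\delta^{n/2})$ is achieved by a menu of $n$ lotteries, where $B^2=\sup_{F\in\mathcal F}\int h^2dF$.*

The mean-preserving contractions of a prior with finite variance form such a set. Hence the formula also gives the informationally robust revenue of Deb and Roesler (2024), for additive values, without exchangeability.

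## 5.2 Exact covariances

Suppose the seller knows that the covariance matrix equals $\Sigma$. All our guarantees remain valid. They remain optimal whenever the worst case exhausts the bound. This happens in Proposition 3(iv), and in Proposition 4 when $\gamma<1$. We do not claim optimality under exact covariances in the other cases.

# 6 Conclusion

With means and a covariance bound, the optimal mechanism for an additive buyer is a single curve of lotteries built from finitely many arcs of the one-good form. It can be approximated in polynomial time for any number of goods.

We do not know how many arcs may be needed, or whether the exact optimum can be computed in polynomial time. Exact higher moments also lie outside our argument. They lead to polynomials $Q$ that need not be concave, and concavity is what yields (5).

# Appendix A

This appendix proves the two lemmas behind the finiteness claims. The letters $c$ and $C$ denote positive constants that may change from line to line. We repeatedly use the fact that $A\succeq0$ and $u^\top Au=0$ imply $Au=0$.

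**Lemma 3.** *(Error bound) Fix a matrix $H$ and a vector $f$. There are $\epsilon,C>0$ with the following property. If $u\ge0$, $w\ge0$ and $|Hu-f|\le\epsilon$, then some $m\ge0$ satisfies*
$$Hm=f,\qquad w\cdot m\le(1+C|Hu-f|)\,w\cdot u .$$

*Proof.* The linear program $\min\{w\cdot u'\mid u'\ge0,\ Hu'=Hu\}$ has an optimal solution $u'$ whose support $J$ indexes linearly independent columns of $H$. Sets of columns generate finitely many closed cones. Take $\epsilon$ smaller than the distance from $f$ to each such cone that does not contain it.

Then $f=Hm$ for a unique $m\ge0$ supported in $J$, and $|m-u'|\le C|Hu-f|$. Only finitely many vectors $m$ arise, so their positive coordinates are bounded away from zero. After reducing $\epsilon$, we get $m_i\le(1+C|Hu-f|)u_i'$ for every $i$. Multiply by $w_i$ and add. □

**Lemma 4.** *(Switches do not accumulate) Let $A\succeq0$, let $f$ be a vector, and let $\omega$ be positive and $C^1$ on $[0,\tau_0]$. Let $\eta$ be a bounded vector function on $(0,\tau_0)$ with non-decreasing coordinates and $\eta(0+)=0$. Put*
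$$\zeta(\tau)=\tau f-A\eta(\tau),\qquad P(\tau)=\int_0^\tau\omega\zeta .$$
*Suppose that $\zeta$ is continuous, $P\ge0$, and $P_i\,d\eta_i=0$ for all $i$. Then there is a vector $\xi$ with $A\eta(\tau)=\tau A\xi$ for all small $\tau$.*

*Proof. Step 1: we may assume that $\eta$ is Lipschitz.* Since $P_i$ is non-negative and $C^1$, the function $\zeta_i$ vanishes wherever $P_i$ does. Also, the measure $d\zeta_i$ vanishes on $\{\zeta_i=0\}$. To see this, integrate $d(k^{-1}\arctan k\zeta_i)=d\zeta_i/(1+k^2\zeta_i^2)$ over any interval and let $k\to\infty$.

Let $\Omega_J$ be the set of $\tau$ at which $\{i\mid P_i(\tau)=0\}=J$. On $\Omega_J$ we have $d\eta_i=0$ for $i\notin J$, and hence $A_{JJ}\,d\eta_J=f_J\,d\tau$. Put $\xi^J=d\eta(\Omega_J)/|\Omega_J|$, or $\xi^J=0$ if $\Omega_J$ is Lebesgue null.

Then $\xi^J$ is non-negative and supported in $J$, and $A_{JJ}(d\eta-\xi^Jd\tau)_J=0$ on $\Omega_J$. So $A\,d\eta=A\xi^Jd\tau$ there. Replace $\eta$ by the function that starts at zero and has derivative $\xi^J$ on $\Omega_J$. This leaves $A\eta$, $\zeta$ and $P$ unchanged. Now $\eta$ is Lipschitz and non-decreasing, and
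$$P_i\dot\eta_i=\zeta_i\dot\eta_i=0\quad\text{a.e.} \tag{6}$$
In particular $\eta,\zeta=O(\tau)$ and $P=O(\tau^2)$.

*Step 2: $A\eta/\tau$ converges.* The function
$$W(\tau)=\frac{\tau f\cdot\eta-\frac12\eta^\top A\eta}{\tau^2}+\frac{P\cdot\eta}{\omega\tau^3}$$
is bounded. By (6), its first term has derivative $-\zeta\cdot\eta/\tau^3$, and $(P_i\eta_i)'=\omega\zeta_i\eta_i$. Hence, for small $\tau$,
$$\dot W=(P\cdot\eta)\Big(\frac1{\omega\tau^3}\Big)'\le-c\,\frac{P\cdot\eta}{\tau^4}.$$
It follows that $P_i\eta_i/\tau^4$ is integrable at zero for each $i$.

We claim that $\zeta_i\eta_i=o(\tau^2)$. Otherwise $|\zeta_i\eta_i|\ge c\tau_k^2$ at points $\tau_k\to0$. The derivative of $\zeta_i\eta_i$ is $O(\tau)$. So, for a fixed $c'>0$, it keeps its sign and has size at least $c\tau_k^2/2$ on $[\tau_k,(1+c')\tau_k]$. The non-negative function $P_i\eta_i$ is then at least a constant times $\tau_k^3$ on half of this interval. Each such interval contributes a fixed positive amount to the integral, a contradiction.

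Every limit point $\xi$ of $\eta/\tau$ therefore satisfies $\xi\ge0$ and $\xi_i(f-A\xi)_i=0$. If $J$ is its support, then $A_{JJ}\xi_J=f_J$, and this determines $A\xi$. So the bounded continuous function $A\eta/\tau$ has finitely many limit points at zero, and hence converges. Fix one limit point $\xi$ of $\eta/\tau$.

If $(f-A\xi)_i\ne0$, then $\zeta_i\neq0$ for small $\tau$, and (6) gives $\eta_i=0=\xi_i$ there. It suffices to prove the lemma with these coordinates deleted. We may thus assume that $f=A\xi$ and $\zeta=o(\tau)$.

*Step 3: the remainder vanishes.* Put
$$u=\eta-\tau\xi,\qquad\Phi=\tfrac12u^\top Au,\qquad G(\tau)=\int_0^\tau\Phi .$$
Then $\zeta=-Au$, so $\Phi$ is comparable to $|\zeta|^2$ and $\Phi=o(\tau^2)$. By (6),
$$\dot\Phi=\zeta\cdot\xi,\qquad-(P\cdot u)'=2\omega\Phi+P\cdot\xi\ge2\omega\Phi .$$
Integrating, by parts in the first case, gives
$$P\cdot\xi=\int_0^\tau\omega\dot\Phi\le C(\Phi+G),\qquad-P\cdot u\ge cG. \tag{7}$$

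Apply Lemma 3 with $H=A$, the point $\eta/\tau$ and the weight $P$. The resulting $m$ has $Am=A\xi$. Since $P$ lies in the range of $A$, we have $P\cdot m=P\cdot\xi$. Thus $\tau P\cdot\xi\le(1+C|\zeta|/\tau)P\cdot\eta$, which implies
$$-P\cdot u\le C|\zeta|\,P\cdot\xi .$$

With (7) this gives $G\le C\sqrt\Phi\,(\Phi+G)$. Hence $G\le C\Phi^{3/2}=C\dot G^{3/2}$ for small $\tau$. If $G(\tau)>0$ for all $\tau>0$, then $(G^{1/3})'\ge c$ and $G\ge c\tau^3$ near zero. This contradicts $\Phi=o(\tau^2)$. So $G$, and with it $Au$, vanishes near zero. □

# Appendix B - proofs

**Proof of Lemma 1.** Take $s_1<\dots<s_n<s_{n+1}=\infty$ and put $\tau_j=e^{-s_j}$. Let $(q_j,t_j)$ be the outcome of type $v(s_j)$, and let $(q_0,t_0)=(0,0)$. Incentive compatibility and participation give $t_j-t_{j-1}\le v(s_j)\cdot(q_j-q_{j-1})$. Multiply by $\tau_j$ and sum by parts:
$$\sum_{j=1}^n(\tau_j-\tau_{j+1})t_j\le\sum_{j=1}^nq_j\cdot\big(y(s_j)-y(s_{j+1})\big)\le D(v).$$
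Choose $\tau_j=(n-j+u)/n$ and average over $u\in(0,1)$. Since $e^{-S}$ is uniform,
$$E\big[t(v(S))\mathbf 1_{\{S<\ln n\}}\big]\le D(v)+|t(0)|/n .$$
Let $n\to\infty$. □

**Proof of Lemma 2.** Set $p_n=\delta L_{n+1}$ and $p_{j-1}=\delta p_j+\delta(1-\delta)L_j$. Then $p_0=\delta\sum_j\pi_jL_j\le0$. By (3), the gain from replacing $(x_{j-1},p_{j-1})$ by $(x_j,p_j)$ is at least
$$(1-\delta)\big(Q(\theta)-L_j\big)-p_j+p_{j-1}=\frac{1-\delta}\delta\big(\delta Q(\theta)-p_{j-1}\big).$$
So any optimal choice with index below $n$ costs at least $\delta Q(\theta)$. The last one does too, since $L_{n+1}\ge Q(\theta)$. Finally, raise all prices by $-p_0$. Choices are unchanged, and the first pair becomes $(0,0)$. □

**Proof of Proposition 1.** Let $D^*$ be the infimum in (2). Lemma 1 gives $R^*\le D^*$.

Let $V$ be the set of non-negative $(v_1,\dots,v_{n+1})$ such that the distribution with mass $\pi_j$ at $v_j$ lies in $\mathcal F$. It is non-empty, convex and compact. Define
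$$R_n=\min_V\ \max_{x_1,\dots,x_n\in K}\sum_j\pi_jg_j\cdot v_j=\min_V\Big[\sum_{j<n}\delta^{j-1}h(v_j-\delta v_{j+1})+\delta^{n-1}h(v_n)\Big].$$

*Step 1: a menu of $n$ lotteries guarantees $\delta R_n$.* By the minimax theorem there are lotteries with $\sum_j\pi_jg_j\cdot v_j\ge R_n$ on $V$. The point $v_j\equiv\mu$ satisfies Slater's condition, by Assumption 1. Lagrange duality therefore gives a concave quadratic $Q$ with $\langle Q\rangle=R_n$ and
$$\sum_j\pi_j\big[Q(v_j)-g_j\cdot v_j\big]\le0\quad\text{for all }v_1,\dots,v_{n+1}\ge0. \tag{8}$$
So (3) holds with $L_j=\sup_{\theta\ge0}[Q(\theta)-g_j\cdot\theta]$. The value of $(\mathcal P)$ is thus at least $R_n$, and Lemma 2 applies.

*Step 2: a profile with descent close to $R_n$.* Take a minimizer in $V$ and set $v_j=v_{n+1}$ for $j>n+1$. Let
$$\kappa=\frac{1-\delta}{\ln(1/\delta)}\in(0,1),\qquad\tau_j=\kappa\delta^{j-1}.$$
Regard $y$ as a function of $\tau=e^{-s}$. Put $y=\tau v_1$ on $[\tau_1,1]$, put $y=\tau_jv_j$ at $\tau_j$, and interpolate linearly in between.

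The profile $v=y/\tau$ is a convex combination $\sum_jc_j(\tau)v_j$. For $j\ge2$,
$$\int_0^1c_j\,d\tau=\tau_j\Big[\int_\delta^1\frac{u-\delta}{(1-\delta)u}\,du+\int_1^{1/\delta}\frac{1-\delta u}{(1-\delta)u}\,du\Big]=\tau_j\ln\frac1\delta=(1-\delta)\delta^{j-1}.$$
The weights sum to one, so $\int c_1=1-\delta$. Jensen's inequality now gives $F_v\in\mathcal F$.

Let $U=\sum_{j\ge1}\delta^{j-1}h(v_j-\delta v_{j+1})$. Subadditivity gives $h(v_1)\le U$. Using also that $h$ is non-decreasing,
$$D(v)=(1-\kappa)h(v_1)+\kappa U\le U\le R_n+\delta^nh(v_{n+1}).$$
With $B^2=\sup_{\mathcal F}\int h^2dF$ we have $\delta^nh(v_{n+1})^2\le B^2$. Altogether,
$$\delta R_n\le R^*\le D^*\le R_n+B\delta^{n/2}. \tag{9}$$
Letting $n\to\infty$ and then $\delta\to1$ gives $R^*=D^*$.

*Step 3: attainment.* Along a minimizing sequence, the revenue curves have uniformly bounded size and variation. By Helly's theorem a subsequence converges pointwise, and $D$ is lower semicontinuous under this convergence. The means converge by uniform integrability. Fatou's lemma, applied to $(w\cdot v)^2$ for each $w$, preserves the second-moment bound. □

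**Proof of Proposition 2.** Let $T=T(\mathbf 1)$. By (1) and $\rho(\mathbf 1)\le R^*$,
$$B^2\le\mathbf 1^\top M\mathbf 1\le2e^T(R^*)^2 .$$
The choice of $n$ gives $B\delta^{n/2}\le\varepsilon R^*$. By (9), $\delta R_n\ge(1-\varepsilon)^2R^*$.

By Lagrange duality, the $j$-th inequality in (3) holds on the orthant if and only if, for some $\nu_j\ge0$, it holds on all of $\mathbb R^d$ with $g_j-\nu_j$ in place of $g_j$. Equivalently,
$$\begin{pmatrix}A&g_j-\nu_j-b\\(g_j-\nu_j-b)^\top&2(L_j-\lambda)\end{pmatrix}\succeq0. \tag{10}$$
So $(\mathcal P)$ is a semidefinite program of size polynomial in $n$ and $d$.

Given inner and outer balls of polynomial bit size, the ellipsoid method finds a feasible point within $\epsilon'$ of the optimum in time polynomial in the data and $\ln(1/\epsilon')$ (Grötschel et al. (1988)). An inner ball is centered at $x_j=\frac12\mathbf 1$, $A=I$, $b=0$, $\nu_j=\mathbf 1$, $L_j=-1$, with $\lambda$ sufficiently negative.

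For the outer ball, it suffices to bound the feasible points with $\langle Q\rangle\ge0$. Lemma 2 and participation give $Q\le2h$ on the orthant. The bounds follow in turn:

- The inequality $Q(\mu)-\frac12\operatorname{tr}(A\Sigma)=\langle Q\rangle\ge0$ bounds $Q(\mu)$ and $A$.
- Evaluating $Q\le2h$ at $\mu\pm\mu_i\mathbf e_i$ bounds $\nabla Q(\mu)$, and hence $b$ and $\lambda$.
- The inequalities $L_j\ge\lambda$ and $\sum_j\pi_jL_j\le0$ bound each $L_j$.
- Condition (10) bounds each $\nu_j$.

These bounds have polynomial bit size, and they also show that the maximum is attained. Solving to accuracy $\varepsilon^2\rho(\mathbf 1)$ and applying Lemma 2 completes the proof. □

**Proof of Proposition 3.** Take a minimizer $v$ of (2). Its revenue curve $y$ has bounded variation. We pass to the right-continuous version, which does not increase $D$. Since $\int y\,ds=\mu$, we have $y(s)\to0$. Thus $D(v)=\sum_i\int dy_i^-$, where $dy_i=dy_i^+-dy_i^-$ is the Jordan decomposition on $(0,\infty)$.

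*Step 1: multipliers.* The value of (2) is convex in $(\mu,M)$ and non-increasing in $M$. Constant profiles show that it is finite near the given data. It therefore has a subgradient $(b,-A/2)$ with $A\succeq0$. Choose $\lambda$ so that $\langle Q\rangle=R^*$.

The subgradient inequality gives $D(w)\ge EQ(w)$ for every square-integrable profile $w$. Since also $EQ(v)\ge\langle Q\rangle$,
$$D(v)=EQ(v)=\langle Q\rangle. \tag{11}$$
Compare $v$ with $v+\epsilon w$ and with $(1\pm\epsilon)v$, and let $\epsilon\to0$. With $g=b-Av$ we obtain
$$E[g\cdot w]\le D(w),\qquad E[g\cdot v]=D(v). \tag{12}$$

*Step 2: complementary slackness.* The profile $w(s)=e^s\mathbf 1_{[r,r')}(s)\mathbf e_i$ has $D(w)=1$. So (12) gives $\int_r^{r'}g_i\le1$, and the path $x$ in (4) stays in $K$.

Each $x_i$ is the primitive of $g_i$ minus its running minimum. Hence $x$ is locally Lipschitz, $x(0)=0$, and $\dot x=g+\nu$ with $\nu\ge0$. By (12) and integration by parts,
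$$D(v)+\int\nu\cdot y\,ds=\int\dot x\cdot y\,ds=\sum_i\Big(\int x_i\,dy_i^--\int x_i\,dy_i^+\Big)\le D(v).$$
Therefore
$$\nu_iy_i=0\ \text{a.e.},\qquad(1-x_i)\,dy_i^-=0,\qquad x_i\,dy_i^+=0. \tag{13}$$
This proves (iii).

*Step 3: continuity and prices.* Suppose that $y$ jumps by $\Delta$ at $s>0$.

- If $\Delta_i<0$, then $x_i(s)=1$. Just to the left, $y_i>0$ and so $\dot x_i=g_i$. To the right, $\dot x_i\ge g_i$. Since $x_i\le1$, we get $g_i(s-)\ge0\ge g_i(s)$.
- If $\Delta_i>0$, then $x_i(s)=0$. Just to the right, $\dot x_i=g_i$, and to the left, $\dot x_i\ge g_i$. Since $x_i\ge0$, we get $g_i(s-)\le0\le g_i(s)$.

Hence $0\le\Delta\cdot(g(s)-g(s-))=-e^s\Delta^\top A\Delta$, so $A\Delta=0$. Thus $g$ is continuous, and $y_i$ can jump only where $g_i=0$.

On an open interval where $g_i>0$, the coordinate $x_i$ strictly increases. It is therefore interior, and $y_i$ is constant. On an open interval where $g_i<0$, the coordinate $x_i$ strictly decreases wherever $y_i>0$. So $y_i$ is locally constant where it is positive. Being continuous, it is constant on the whole interval. We conclude that
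$$y_i\text{ is locally constant on }\{g_i\ne0\}. \tag{14}$$

Since $Ay$ is continuous, the chain rule and (14) give
$$dQ(v)=g\cdot v\,ds+e^sg\cdot dy=g\cdot v\,ds .$$
So $p$ is locally Lipschitz, and $\dot p=g\cdot v=\dot x\cdot v$ a.e. Then $Ep=p(0)+E[g\cdot v]$, and (11) and (12) force $p(0)=0$. For $\theta\ge0$, concavity gives
$$\theta\cdot\dot x-\dot p\ge g\cdot(\theta-v)\ge Q(\theta)-Q(v),$$
which is (5).

*Step 4: the price reaches $\max Q$ at a finite rank.* The averages $x(s)/s$ lie in the closed polyhedron $b-A\mathbb R^d_++\mathbb R^d_+$ and tend to zero. So $\nabla Q\le0$ at some point, and $Q$ is bounded above on the orthant. A quadratic that is bounded above on a polyhedron attains its maximum there (Frank and Wolfe (1956)).

Let $m_0$ be a maximizer and put $a=-\nabla Q(m_0)$. Then $a\ge0$, $a\cdot m_0=0$ and
$$Q(m_0)-Q(\theta)=\tfrac12(\theta-m_0)^\top A(\theta-m_0)+a\cdot\theta .$$
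Define $H\theta=(A^{1/2}\theta,\ a\cdot\theta)$ and $\Phi=Q(m_0)-p\ge0$. The maximizers of $Q$ are the $m\ge0$ with $Hm=Hm_0$, and
$$|Hv-Hm_0|\le\sqrt{2\Phi}+\Phi .$$

For any maximizer $m$, put $Y=m\cdot(\mathbf 1-x)-\Phi$. By (5), $\dot Y\le-\Phi\le Y$. If $Y$ were ever negative, then $\Phi\ge-Y\ge ce^s$ from that point on, contradicting $E\Phi<\infty$. Hence
$$\Phi\le m\cdot(\mathbf 1-x)\ \text{ for every maximizer }m,\qquad\int_0^\infty\Phi\,ds<\infty. \tag{15}$$
In particular $\Phi$ is bounded. So is $G(s)=\int_s^\infty e^{s-r}\Phi(r)\,dr$, and $G(s)\to0$.

By (13), $(1-x_i)\,dy_i\ge0$. Therefore
$$d[y\cdot(\mathbf 1-x)]\ge-y\cdot\dot x\,ds=e^{-s}\dot\Phi\,ds .$$
Integrating over $(s,\infty)$ gives
$$v\cdot(\mathbf 1-x)\le\Phi-G. \tag{16}$$

When $\Phi(s)$ is small, apply Lemma 3 with $f=Hm_0$, the point $v(s)$ and the weight $\mathbf 1-x(s)$. Together with (15) and (16) it gives $\Phi\le(1+C\sqrt\Phi)(\Phi-G)$, and so $G\le C\Phi^{3/2}$. Because $G$ is bounded, this holds for all $s$ after enlarging $C$.

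Consequently $\dot G=G-\Phi\le-cG^{2/3}$ for large $s$. So $G$ vanishes at some finite $\bar s$, and $p=Q(m_0)$ on $[\bar s,\infty)$.

*Step 5: optimality.* If type $\theta$ optimally stops at $s<\bar s$, then (5) and continuity of $p$ give $p(s)\ge Q(\theta)$. If he stops at $\bar s$, he pays $\max Q$. So $t\ge Q$, and the menu guarantees $\langle Q\rangle=R^*$. By Lemma 1 it forms a saddle point with $F_v$.

Lemma 1 and (11) also give $t(v(s))=Q(v(s))$ a.e. For $0<\kappa<1$, the two incentive constraints between $\theta$ and $\kappa\theta$ imply $t(\kappa\theta)\le t(\theta)$. Hence $Q(\kappa v)\le Q(v)$ a.e. Letting $\kappa\to1$ gives $\dot p=g\cdot v\ge0$. This proves (i).

*Step 6: finitely many arcs.* Fix $s_0\in[0,\bar s]$ and a side: $\sigma=1$ for the right, or $\sigma=-1$ for the left if $s_0>0$. We work on a small open interval adjacent to $s_0$ on that side. Let $I$ be the set of goods for which $y_i$ is not constant on any such interval.

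Let $i\in I$. By (14), $g_i(s_0)=0$. By (13), $x_i(s_0)\in\{0,1\}$. Set $\epsilon_i=1$ if $x_i(s_0)=0$, and $\epsilon_i=-1$ otherwise. Then (13) shows that $\epsilon_iy_i$ is non-decreasing near $s_0$. A monotone function whose zeros accumulate at $s_0$ from one side vanishes near $s_0$ on that side. So $y_i>0$, and hence $\dot x_i=g_i$, on a small enough interval.

Use the variable $\tau=\sigma(e^{-s_0}-e^{-s})>0$, and let $y^0$ be the one-sided limit of $y$ at $s_0$. For $i\in I$ put
$$\eta_i=\sigma\epsilon_i(y_i-y_i^0),\qquad\zeta_i=\sigma\epsilon_ie^{-s}g_i,\qquad P_i=\epsilon_i\big(x_i-x_i(s_0)\big)\ge0 .$$
From $e^{-s}g=e^{-s}b-Ay$ we obtain
$$\zeta_i=-\epsilon_ib_i\tau-\sum_{j\in I}\epsilon_i\epsilon_jA_{ij}\eta_j,\qquad\frac{dP_i}{d\tau}=e^{2s}\zeta_i .$$
Each $\eta_i$ is non-decreasing in $\tau$, and $P_i\,d\eta_i=0$ by (13). Lemma 4 applies to the matrix $(\epsilon_i\epsilon_jA_{ij})_{i,j\in I}$ with $\omega=e^{2s}$.

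It follows that $y$ differs from an affine function of $e^{-s}$ by a vector $u(s)$, supported in $I$, with $u^\top Au=0$. So $Ay$ is affine in $e^{-s}$, and $g=b-e^sAy$ is affine in $e^s$, on our interval. By compactness, $[0,\bar s]$ splits into finitely many intervals on which $g$ is affine in $e^s$.

Refine the partition so that, on the interior of each piece, every $g_i$ is either identically zero or of one strict sign. On a piece starting at $s_1$,
$$x_i(s)=\Big(x_i(s_1)+\int_{s_1}^sg_i\Big)^+ .$$
After at most one more cut per good and piece, $x$ has the form in (ii). By (14), each non-zero term of $\dot p=\sum_ig_iv_i$ is a constant times $g_ie^s$. So $p$ is quadratic in $e^s$. This proves (ii).

Finally, suppose that $A$ is nonsingular. Then $v=A^{-1}(b-g)$ is continuous, piecewise affine in $e^s$, and equal to $m_0$ after $\bar s$. By (11), $\operatorname{tr}\big(A(M-Evv^\top)\big)=0$, so $Evv^\top=M$. This proves (iv). □

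**Proof of Proposition 4.** We begin with two facts that hold for any $d$. Differentiating (1) gives, with $T=T(w)$,
$$\beta(T)\nabla\rho(w)=e^T\mu-\frac{Mw}{\rho(w)}=(e^T-1-T)\mu-\frac{\Sigma w}{\rho(w)}. \tag{17}$$
Also, $Z_T=e^T-(e^T-e^s)^+$ and $E[e^S(e^T-e^S)^+]=\beta(T)$. So an integrable function $u$ that equals $ke^s$ on $[0,T]$ satisfies
$$E[uZ_T]=e^TEu-\beta(T)k. \tag{18}$$
Combining the two, we obtain for any square-integrable $v$:
$$Ev=\mu,\quad w\cdot v=\rho(w)Z_T,\quad v=e^s\nabla\rho(w)\text{ on }[0,T]\quad\Longrightarrow\quad(M-Evv^\top)w=0. \tag{19}$$

Now let $d=2$. For $w=(1,u)$ with $u\in[0,1]$, define
$$m(u)=\partial_2\rho(w),\qquad a(u)=\frac{\mu_2}{1+T(w)} .$$
By (17) and Euler's identity, $a(u)-m(u)$ has the sign of $(\Sigma w)_2/\mu_2-(\Sigma w)_1/\mu_1$. The labelling thus gives $m(1)\le a(1)$.

If $m(u)=a(u)$, then $\Sigma w$ is proportional to $\mu$. By Cauchy–Schwarz, $w$ then minimizes the coefficient of variation, so $T(w)\le T_2$ and $m(u)\ge r_2$. Hence, as $u$ decreases from 1, we have $m<a$ for as long as $m<r_2$.

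Suppose that $m<r_2$ on all of $[0,1]$. Then $m(0)<a(0)$, that is, $\Sigma_{12}/\mu_2>\Sigma_{11}/\mu_1$. This implies $T_2>T_1$. By (17) and (18),
$$\Sigma_{12}-\bar\Sigma_{12}=r_1\beta(T_1)\big(r_2-m(0)\big)>0,$$
contrary to assumption. So $\gamma$ exists and $r_2\le m(\gamma)\le a(\gamma)$. Moreover, $m(\gamma)=r_2$ if $\gamma<1$.

Let $w=(1,\gamma)$ and $T=T(w)$. Define $T'$ by $m(\gamma)(1+T')=\mu_2$, so that $T\le T'\le T_2$. Put
$$v_2=m(\gamma)Z_{T'},\qquad v_1=\rho(w)Z_T-\gamma v_2 .$$
By (19), $M-Evv^\top$ annihilates $w$. Its $(2,2)$ entry is non-negative because $T'\le T_2$, and it is zero if $\gamma<1$. Since $w$ and $\mathbf e_2$ form a basis, $Evv^\top\preceq M$, with equality if $\gamma<1$.

The function $v_1$ equals a constant $\bar v_1$ on the event $\{S\ge T'\}$, which has probability $e^{-T'}$. Cauchy–Schwarz, applied to its covariance with the indicator of this event, gives
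$$(\bar v_1-\mu_1)^2\le\Sigma_{11}(e^{T'}-1).$$
Since $(2e^{3/2}-1)/(5/2)^2>5/4$, the variance assumption gives $T_2<3/2$. So $e^{T'}-1<4$ and $\bar v_1\ge0$.

The curve $y_1$ is constant on $[0,T]$, equals $\rho(w)e^{T-s}-\gamma m(\gamma)$ on $[T,T']$, and equals $e^{-s}\bar v_1$ afterwards. It is therefore non-increasing and non-negative, as is $y_2$. Hence $F_v\in\mathcal F$ and
$$R^*\le D(v)=v_1(0)+v_2(0)=\rho(w)+(1-\gamma)r_2 .$$
The two lotteries sum to $\mathbf 1$, so selling them separately is feasible, and it guarantees this amount. □

**Proof of Proposition 5.** (i) Separate sales guarantee $\sum_ir_i$. If $\Sigma=\bar\Sigma$, the profile $(r_iZ_{T_i})_i$ is admissible and has descent $\sum_ir_i$.

Conversely, suppose that $R^*=\sum_ir_i$, and let $v$ solve (2). By Lemma 1 for one good, each $y_i$ has descent at least $r_i$, hence exactly $r_i$. So $v_i\le r_ie^s$. The computation behind (18) gives
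$$E[v_iZ_{T_i}]\ge e^{T_i}\mu_i-\beta(T_i)r_i=M_{ii}/r_i .$$
Thus $E(v_i-r_iZ_{T_i})^2\le M_{ii}-2M_{ii}+M_{ii}=0$. It follows that $\Sigma-\bar\Sigma$ is positive semidefinite with zero diagonal, and so it vanishes.

(ii) Let $T=T(\mathbf 1)$, $k=\nabla\rho(\mathbf 1)$ and $\Delta=\mu-(1+T)k$. Then $\mathbf 1\cdot\Delta=0$. Put
$$v=kZ_T+\Delta(Z_{T+1}-Z_T).$$
This has mean $\mu$, and by (19) the matrix $N=M-Evv^\top$ annihilates $\mathbf 1$.

If $\Sigma\mathbf 1$ is proportional to $\mu$, then (17) gives $k=\mu/(1+T)$ and $\Delta=0$. In that case
$$N=\Sigma-\frac{\Sigma\mathbf 1\mathbf 1^\top\Sigma}{\mathbf 1^\top\Sigma\mathbf 1},$$
which is positive definite on $\mathbf 1^\perp$. By continuity, all nearby data satisfy $N\succeq0$, $k-\Delta\ge0$ and $k+(e-1)\Delta\ge0$. The last two inequalities make $y$ non-increasing and non-negative. Hence $R^*\le D(v)=\mathbf 1\cdot k=\rho(\mathbf 1)$, which the grand bundle guarantees. □

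**Proof of Proposition 6.** Lemmas 1 and 2, and Step 2 in the proof of Proposition 1, use only that $h$ is the support function of $K\subset\mathbb R^d_+$ and that the moment functions are convex. The set $V$ is still convex and compact, and it is non-empty by Jensen's inequality. Only the derivation of (8) changes.

Choose lotteries by the minimax theorem as before. Write $\ell(v)=\sum_j\pi_jg_j\cdot v_j$ and $\bar\psi(v)=\sum_j\pi_j\psi(v_j)$, and fix $R<R_n$. By compactness, finitely many constraints $\bar\psi_1,\dots,\bar\psi_m\le0$, including the quadratic one, already imply $\ell>R$.

Consider the set of vectors that dominate $(\ell,\bar\psi_1,\dots,\bar\psi_m)(v)$ for some $v\ge0$. It is convex, it is closed by coercivity, and it does not contain $(R,0,\dots,0)$. Strict separation gives non-negative multipliers. The multiplier on $\ell$ is positive because $V$ is non-empty.

So some non-negative combination $\psi$ of the $\psi_i$ satisfies $\ell+\bar\psi\ge R$ for all $v\ge0$. Then $Q=R-\psi$ satisfies (8), and $\int Q\,dF\ge R$ on $\mathcal F$. By Lemma 2, a menu of $n$ lotteries guarantees $\delta R$. Hence (9) holds, and both claims follow. □

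# References

Adams, W. J. and J. L. Yellen (1976): "Commodity bundling and the burden of monopoly," *Quarterly Journal of Economics*, 90, 475–498.

Brooks, B. and S. Du (2024): "On the structure of informationally robust optimal mechanisms," *Econometrica*, 92, 1391–1438.

Bulow, J. and J. Roberts (1989): "The simple economics of optimal auctions," *Journal of Political Economy*, 97, 1060–1090.

Carrasco, V., V. Farinha Luz, N. Kos, M. Messner, P. Monteiro, and H. Moreira (2018): "Optimal selling mechanisms under moment conditions," *Journal of Economic Theory*, 177, 245–279.

Carroll, G. (2017): "Robustness and separation in multidimensional screening," *Econometrica*, 85, 453–488.

Che, Y.-K. and W. Zhong (2025): "Robustly optimal mechanisms for selling multiple goods," *Review of Economic Studies*; arXiv:2105.02828.

Daskalakis, C., A. Deckelbaum, and C. Tzamos (2014): "The complexity of optimal mechanism design," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

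Deb, R. and A.-K. Roesler (2024): "Multi-dimensional screening: buyer-optimal learning and informational robustness," *Review of Economic Studies*; arXiv:2105.12304.

Delage, E. and Y. Ye (2010): "Distributionally robust optimization under moment uncertainty with application to data-driven problems," *Operations Research*, 58, 595–612.

Du, S. (2018): "Robust mechanisms under common valuation," *Econometrica*, 86, 1569–1588.

Frank, M. and P. Wolfe (1956): "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, 3, 95–110.

Giannakopoulos, Y., D. Poças, and A. Tsigonias-Dimitriadis (2019): "Robust revenue maximization under minimal statistical information," arXiv:1907.04220.

Grötschel, M., L. Lovász, and A. Schrijver (1988): *Geometric Algorithms and Combinatorial Optimization*, Springer.

Haghpanah, N. and J. Hartline (2021): "When is pure bundling optimal?" *Review of Economic Studies*, 88, 1127–1156.

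Hart, S. and N. Nisan (2019): "Selling multiple correlated goods: revenue maximization and menu-size complexity," *Journal of Economic Theory*, 183, 991–1029.

Hoffman, A. J. (1952): "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, 49, 263–265.

Roesler, A.-K. and B. Szentes (2017): "Buyer-optimal learning and monopoly pricing," *American Economic Review*, 107, 2072–2080.

Schmalensee, R. (1984): "Gaussian demand and commodity bundling," *Journal of Business*, 57, S211–S230.

van Eck, T. S. G., P. Kleer, and J. S. H. van Leeuwaarden (2026): "Mean-variance finite-menu pricing," arXiv:2611.36348.

Weiss, G. S. (1999): "A homogeneity improvement approach to the obstacle problem," *Inventiones Mathematicae*, 138, 23–50.
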